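\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage[bookmarks=false]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\prox}{\mathrm{prox}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Near-stationary points of stochastic convex problems:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy~\cite{DD} showed that $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ stochastic subgradients of a convex function suffice to make the gradient of its Moreau envelope smaller than $\varepsilon$. This note derives the result from two elementary inequalities, without accumulating regularizers, and lowers the bound to $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. A second short argument proves their explicit estimate for their own algorithm, with a smaller constant.
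\end{abstract}

\section{Introduction}

A standard way to make the gradient of a smooth convex function small is to minimize a quadratic perturbation of it, as in Nesterov's note~\cite{Nes}. For stochastic gradients, Allen-Zhu~\cite{AZ} reached the complexity $\widetilde O(\varepsilon^{-2})$ by adding a new quadratic in every round, each twice as heavy as the last. Foster et al.~\cite{Foster} refined this scheme. The noise term in their upper bound carries three logarithmic factors, and they showed that one is necessary. The technique has since been extended to minimax problems and variational inequalities~\cite{Ala,CL,JLZ}. By a different method, Yoon and Loizou~\cite{YL} recently obtained two logarithmic factors for monotone equations. They require Lipschitz sample operators, which rules out the nonsmooth problems treated here.

Our subject is the nonsmooth version of Allen-Zhu's theorem, due to Davis and Drusvyatskiy~\cite{DD}. It concerns the problem
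\[
\min_{x\in\cX}~g(x),
\]
with $g\colon\R^d\to\R$ convex and $\cX\subset\R^d$ a nonempty closed convex set of diameter at most $D$. Let $\varphi$ be the sum of $g$ and the indicator function of $\cX$. For $\sigma>0$, its Moreau envelope is
\[
\varphi_{1/\sigma}(x)=\min_y\,\bigl\{\varphi(y)+\tfrac{\sigma}{2}\|y-x\|^2\bigr\}.
\]
The envelope is differentiable~\cite{Moreau}, and the unique minimizer $p=\prox_{\varphi/\sigma}(x)\in\cX$ satisfies
\begin{equation}\label{eq:grad}
\nabla\varphi_{1/\sigma}(x)=\sigma(x-p)\in\partial\varphi(p).
\end{equation}
When this vector is short, $x$ lies close to a point where $\varphi$ has a short subgradient. The main theorem of~\cite{DD} gives, for $\rho>0$ and $0<\varepsilon\le 2\rho D$, an algorithm that finds $\bar z\in\cX$ with $\EE\|\nabla\varphi_{1/(2\rho)}(\bar z)\|\le\varepsilon$ using
\begin{equation}\label{eq:DD}
O\left(\frac{\log^3(\rho D/\varepsilon)\,(L^2+\rho^2D^2)}{\varepsilon^2}\right)
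\end{equation}
projections and stochastic subgradients, where $L^2$ bounds the second moment of the latter.\footnote{Inside $O(\cdot)$, a logarithm stands for the larger of its value and $1$.}

The proof in~\cite{DD} keeps every quadratic added so far. It must therefore control the distances from all past centers to the final regularized minimizer, for which it quotes an estimate of~\cite{AZ}. It then relates the envelope of the regularized function to that of $\varphi$, and finally reduces the convex case to the strongly convex one. The shortest version of this argument that we know is due to Lan, Ouyang, and Zhang~\cite[Section~2.2]{LOZ}, for smooth problems. They merge the quadratics into one, but still compare successive minimizers and unroll a recursion over the past centers.

In Section~\ref{sec:main} we discard the old quadratics and need none of these steps. A proximal subproblem produces the subgradient in~\eqref{eq:grad}, and this vector is almost a subgradient at any approximate solution. As a result, moving to that solution and doubling $\sigma$ barely increases the \emph{squared} norm of the envelope's gradient. Adding up the increases proves~\eqref{eq:DD}, with one logarithm fewer and without the term $\rho^2D^2$. The theorem in~\cite{DD} also states an explicit estimate for a specific algorithm, and Section~\ref{sec:orig} gives a separate proof of that. Besides~\eqref{eq:grad}, we use only the subgradient inequality, the resulting monotonicity of $\partial\varphi$, Jensen's inequality, and nonexpansiveness of the projection $\proj_\cX$.

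The ingredients have earlier sources. The doubling schedule is Allen-Zhu's. The outer loop is the inexact proximal point method~\cite{Roc}, which was run with geometrically growing weights in~\cite{DDXZ,FKT} to bound function values. Lemma~\ref{lem:inner} adapts the weighted averaging argument of Lacoste-Julien, Schmidt, and Bach~\cite{LSB}, and Lemma~\ref{lem:outer} is a quadratic form of the Br{\o}ndsted--Rockafellar principle~\cite{BR}. What we have not found elsewhere is their combination into the recursion~\eqref{eq:step}.

\subsection{Convergence Guarantees}\label{sec:main}

We work with the oracle model of~\cite{DD}, on a probability space $(\Omega,\mathcal F,P)$.
\begin{enumerate}
\item[(A1)] Independent samples $\xi\sim P$ are available.
\item[(A2)] A measurable map $G$ satisfies $\EE_\xi[G(x,\xi)]\in\partial g(x)$ for every $x\in\cX$.
\item[(A3)] We have $\EE_\xi\|G(x,\xi)\|^2\le L^2$ for every $x\in\cX$.
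\end{enumerate}
Each oracle call below uses a fresh sample. Note that $\partial g(x)\subseteq\partial\varphi(x)$ on $\cX$. For $x\in\cX$, the gradient $v=\nabla\varphi_{1/\sigma}(x)=\sigma(x-p)$ obeys
\begin{equation}\label{eq:crude}
\|v\|\le\sigma D\qquad\text{and}\qquad\|v\|\le L.
\end{equation}
The first bound is clear. For the second, monotonicity gives $\langle\EE_\xi[G(x,\xi)]-v,\,x-p\rangle\ge0$, and hence $\|v\|^2\le L\|v\|$.

The inner loop is the projected stochastic subgradient method for $\varphi+\frac\sigma2\|\cdot-x\|^2$, with step sizes $\frac1{\sigma(t+1)}$.

\smallskip
\begin{algorithm}[H]
\KwData{Center $x\in\cX$, weight $\sigma>0$, integer $T\ge1$. Put $y_0=x$.}
{\bf Step} $t=0,\ldots,T-1$:
\[
y_{t+1}=\proj_\cX\left(\frac{t\,y_t+x-\sigma^{-1}G(y_t,\xi_t)}{t+1}\right).
\]
{\bf Return:} $\bar y=\frac{2}{T(T+1)}\sum_{t=1}^{T}t\,y_t$.
\caption{Approximate proximal step $\mathrm{APS}(x,\sigma,T)$}
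\label{alg:inner}
\end{algorithm}
\smallskip

We measure its error by the height of $\varphi$ above a supporting hyperplane. Given $v\in\partial\varphi(p)$, define
\[
h_{p,v}(y):=\varphi(y)-\varphi(p)-\langle v,y-p\rangle.
\]
This function is convex and nonnegative, vanishes at $p$, and has subdifferential $\partial\varphi-v$.

\begin{lem}[Error of the inner loop]\label{lem:inner}
Let $p=\prox_{\varphi/\sigma}(x)$ and $v=\nabla\varphi_{1/\sigma}(x)$. The output of Algorithm~\ref{alg:inner} obeys
\[
\EE\,h_{p,v}(\bar y)\le\frac{4L^2}{\sigma T}.
\]
\end{lem}
\begin{proof}
Given $y_t$, the vector $G(y_t,\xi_t)-v$ has mean in $\partial h_{p,v}(y_t)$ and, by~\eqref{eq:crude}, second moment at most $4L^2$. Since $p\in\cX$ and $x=p+v/\sigma$, we get
\begin{align*}
(t+1)^2\,\EE\|y_{t+1}-p\|^2
&\le\EE\bigl\|t(y_t-p)-\sigma^{-1}(G(y_t,\xi_t)-v)\bigr\|^2\\
&\le t^2\,\EE\|y_t-p\|^2-\frac{2t}{\sigma}\,\EE\,h_{p,v}(y_t)+\frac{4L^2}{\sigma^2}.
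\end{align*}
Sum over $t=0,\ldots,T$, where the extra iterate $y_{T+1}$ is used only in the analysis. This gives $\sum_{t=1}^T2t\,\EE\,h_{p,v}(y_t)\le4L^2(T+1)/\sigma$. Divide by $T(T+1)$ and apply Jensen's inequality.
\end{proof}

The outer loop moves the center to the latest output and doubles the weight.

\smallskip
\begin{algorithm}[H]
\KwData{$x_0\in\cX$, $\rho>0$, integers $K,T\ge1$. Put $\sigma_k=2\rho\cdot2^{k-K}$.}
{\bf Step} $k=0,\ldots,K-1$:
\[
x_{k+1}=\mathrm{APS}(x_k,\sigma_k,T).
\]
{\bf Return:} $x_K$.
\caption{Proximal point method with doubling weights}
\label{alg:outer}
\end{algorithm}
\smallskip

One deterministic inequality links each round to the next.

\begin{lem}[Gradient of the envelope from a supporting hyperplane]\label{lem:outer}
For any $v\in\partial\varphi(p)$, $y\in\cX$, and $\sigma>0$, we have
\[
\|\nabla\varphi_{1/\sigma}(y)\|^2\le\|v\|^2+2\sigma\,h_{p,v}(y).
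\]
\end{lem}
\begin{proof}
Put $w=\nabla\varphi_{1/\sigma}(y)$. By~\eqref{eq:grad}, the vector $w-v$ is a subgradient of the nonnegative function $h_{p,v}$ at $y-w/\sigma$. Therefore
\[
h_{p,v}(y)\ge\frac{\langle w-v,w\rangle}{\sigma}\ge\frac{\|w\|^2-\|v\|^2}{2\sigma}.\qedhere
\]
\end{proof}

We can now prove the complexity bound~\eqref{eq:DD} in a stronger form.

\begin{thm}[Complexity of near-stationarity]\label{thm:main}
For any $\rho>0$ and integers $K,T\ge1$, the output $x_K\in\cX$ of Algorithm~\ref{alg:outer} obeys
\begin{equation}\label{eq:main}
\EE\|\nabla\varphi_{1/(2\rho)}(x_K)\|^2\le\left(\frac{2\rho D}{2^K}\right)^2+\frac{16KL^2}{T}.
\end{equation}
Consequently, for $0<\varepsilon\le2\rho D$, a point $\bar z\in\cX$ with $\EE\|\nabla\varphi_{1/(2\rho)}(\bar z)\|\le\varepsilon$ can be found with at most
\[
\frac{23L^2}{\varepsilon^2}\left\lceil\log_2\frac{4\rho D}{\varepsilon}\right\rceil^2
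\]
oracle calls and as many projections.
\end{thm}
\begin{proof}
Let $p_k=\prox_{\varphi/\sigma_k}(x_k)$ and $v_k=\nabla\varphi_{1/\sigma_k}(x_k)$. Apply Lemma~\ref{lem:outer}, and then Lemma~\ref{lem:inner} conditionally on $x_k$. Since $\sigma_{k+1}=2\sigma_k$, we obtain
\begin{equation}\label{eq:step}
\EE\|v_{k+1}\|^2\le\EE\|v_k\|^2+4\sigma_k\,\EE\,h_{p_k,v_k}(x_{k+1})\le\EE\|v_k\|^2+\frac{16L^2}{T}.
\end{equation}
Summing over $k$ and using $\|v_0\|\le\sigma_0D$ proves~\eqref{eq:main}.

If $L\le\varepsilon$, then $\bar z=x_0$ works by~\eqref{eq:crude}. Otherwise take $K=\lceil\log_2(4\rho D/\varepsilon)\rceil$, $T=\lceil22KL^2/\varepsilon^2\rceil$, and $\bar z=x_K$. The right side of~\eqref{eq:main} is at most $(\frac14+\frac{16}{22})\varepsilon^2\le\varepsilon^2$, so the expected norm is at most $\varepsilon$. The cost is $KT\le23K^2L^2/\varepsilon^2$.
\end{proof}

\subsection{Guarantees for Gradual Regularization}\label{sec:orig}

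We turn to the algorithm of~\cite{DD}. For $0<\varepsilon\le2\rho D$, its parameters are
\[
\mu=\frac{\varepsilon}{2D},\qquad\lambda=2\rho-\mu,\qquad\cI=\log_2\left(\frac34+\frac{\rho D}{\varepsilon}\right).
\]
As in~\cite{DD}, the number $\cI$ is assumed to be an integer. It is positive, so $\cI\ge1$. Put $a_i=2^i\mu$ for $0\le i\le\cI$ and $a_{\cI+1}=\lambda/2$. In this subsection, $\sigma_i$ denotes the accumulated weight and $c_i$ the centroid of the outer iterates $\hat x_j$:
\[
\sigma_i=\sum_{j=0}^ia_j,\qquad c_i=\frac1{\sigma_i}\sum_{j=0}^ia_j\hat x_j\in\cX.
\]
The choice of $\cI$ gives $a_1+\cdots+a_\cI=\lambda/2$. Hence $\sigma_{\cI+1}=2\rho$, and $a_{i+1}\le2\sigma_i$ for $0\le i\le\cI$. In this notation, the regularized oracle of~\cite{DD} is $G(y,\xi)+\sum_{j\le i}a_j(y-\hat x_j)=G(y,\xi)+\sigma_i(y-c_i)$. The output there is $(\mu\hat x_0+\lambda\bar x)/(\mu+\lambda)$ with $\bar x=\lambda^{-1}\sum_{j=1}^{\cI+1}a_j\hat x_j$, which is $c_{\cI+1}$. Thus \cite[Algorithm~3]{DD}, with its subroutines written out, is the following method.

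\smallskip
\begin{algorithm}[H]
\KwData{$\hat x_0\in\cX$, integer $T\ge1$.}
{\bf Step} $i=0,\ldots,\cI$: starting from $y_0=\hat x_i$, compute
\begin{align*}
y_{t+1}&=\proj_\cX\Bigl(y_t-\tfrac{2}{\sigma_i(t+1)}\bigl(G(y_t,\xi_t)+\sigma_i(y_t-c_i)\bigr)\Bigr),\quad t=0,\ldots,T-2,\\
\hat x_{i+1}&=\tfrac{2}{T(T+1)}\textstyle\sum_{t=0}^{T-1}(t+1)\,y_t.
\end{align*}
{\bf Return:} $\bar z=c_{\cI+1}$.
\caption{Gradual regularization~\cite{DD}}
\label{alg:DD}
\end{algorithm}
\smallskip

The next statement is the main theorem of~\cite{DD}, with $8\sqrt2$ in place of $28\sqrt2$. The proof again follows the gradient of the envelope of $\varphi$ itself from round to round. Its first identity is a rearrangement of one in the proof of \cite[Proposition~2.1]{LOZ}. Combining it with monotonicity removes the need to bound the distance between successive minimizers.

\begin{thm}[Convergence of gradual regularization]\label{thm:DD}
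For any $T\ge1$, the output of Algorithm~\ref{alg:DD} obeys
\[
\EE\|\nabla\varphi_{1/(2\rho)}(\bar z)\|\le\frac{8\sqrt2\,\log_2\bigl(\frac34+\frac{\rho D}{\varepsilon}\bigr)\sqrt{2L^2+3\rho^2D^2}}{\sqrt{T+1}}+\frac\varepsilon2.
\]
In particular, the method reaches accuracy $\varepsilon$ within the budget~\eqref{eq:DD}.
\end{thm}
\begin{proof}
Let $p_i=\prox_{\varphi/\sigma_i}(c_i)$ and $v_i=\nabla\varphi_{1/\sigma_i}(c_i)=\sigma_i(c_i-p_i)$. From $\sigma_{i+1}c_{i+1}=\sigma_ic_i+a_{i+1}\hat x_{i+1}$ we get
\[
(v_{i+1}-v_i)+\sigma_{i+1}(p_{i+1}-p_i)=a_{i+1}(\hat x_{i+1}-p_i).
\]
Take the inner product with $v_{i+1}-v_i$. Monotonicity of $\partial\varphi$ and $a_{i+1}\le2\sigma_i$ yield
\begin{equation}\label{eq:drift}
\|v_{i+1}-v_i\|\le2\sigma_i\|\hat x_{i+1}-p_i\|.
\end{equation}

Now consider round $i$, before which $p_i$ is already determined, and put $r_t=\EE\|y_t-p_i\|^2$. The direction $d_t=G(y_t,\xi_t)+\sigma_i(y_t-c_i)$ satisfies $\EE\|d_t\|^2\le B^2$, where $B=L+2\rho D$. It also equals $G(y_t,\xi_t)-v_i+\sigma_i(y_t-p_i)$, so $\EE\langle d_t,y_t-p_i\rangle\ge\sigma_ir_t$ by monotonicity. Expanding the square gives
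\[
(t+1)^2r_{t+1}\le(t+1)(t-3)\,r_t+\frac{4B^2}{\sigma_i^2}\le t^2r_t-2(t+1)\,r_t+\frac{4B^2}{\sigma_i^2}.
\]
Sum over $t=0,\ldots,T-1$, where $y_T$ is used only in the analysis. By Jensen's inequality,
\[
\EE\|\hat x_{i+1}-p_i\|^2\le\frac{2}{T(T+1)}\sum_{t=0}^{T-1}(t+1)\,r_t\le\frac{4B^2}{\sigma_i^2(T+1)}.
\]
Thus each increment in~\eqref{eq:drift} has expectation at most $4B/\sqrt{T+1}$. Since $\|v_0\|\le\mu D=\varepsilon/2$, we conclude that
\[
\EE\|\nabla\varphi_{1/(2\rho)}(\bar z)\|=\EE\|v_{\cI+1}\|\le\frac{4(\cI+1)B}{\sqrt{T+1}}+\frac\varepsilon2.
\]
The estimate follows from $\cI+1\le2\cI$ and $B^2\le(\frac12+\frac43)(2L^2+3\rho^2D^2)\le2(2L^2+3\rho^2D^2)$. Its right side is at most $\varepsilon$ for $T=\lceil512\,\cI^2(2L^2+3\rho^2D^2)/\varepsilon^2\rceil$, and the resulting cost $(\cI+1)(T-1)$ is of the order~\eqref{eq:DD}.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{-1pt}

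\bibitem{Ala} A.~Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.

\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018. arXiv:1801.02982.

\bibitem{BR} A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.}, 16:605--611, 1965.

\bibitem{CL} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{J. Mach. Learn. Res.}, 25(387):1--44, 2024.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

\bibitem{DDXZ} D.~Davis, D.~Drusvyatskiy, L.~Xiao, and J.~Zhang. From low probability to high confidence in stochastic convex optimization. \emph{J. Mach. Learn. Res.}, 22, 2021.

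\bibitem{FKT} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: optimal rates in linear time. In \emph{STOC}, 2020.

\bibitem{Foster} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, PMLR 99:1319--1345, 2019.

\bibitem{JLZ} Y.~Ji, G.~Lan, and J.~Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.

\bibitem{LSB} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem{LOZ} G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

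\bibitem{Nes} Yu.~Nesterov. How to make the gradients small. \emph{Optima}, 88:10--11, 2012.

\bibitem{Roc} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14(5):877--898, 1976.

\bibitem{YL} T.~Yoon and N.~Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033, 2026.

\end{thebibliography}

\end{document}
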